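# Minimax Rates for Off-Policy Evaluation under Bellman Completeness: Root-n Estimation and First-Order Efficiency without a Weight Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent of off-policy evaluation (OPE) when the only model is a class of $q$-functions closed under the Bellman operator. For a general class with sup-norm entropy of order $\tau^{-\beta}$, existing analyses give at best the rate $n^{-1/(2+\beta)}$. We obtain $n^{-1/2}$ for every $\beta<2$, with polynomial dependence on the horizon and with first-order efficiency. The marginal importance weights need only be bounded. For $\beta>2$ the minimax rate is $n^{-1/\beta+o(1)}$. At $\beta=2$ it is $n^{-1/2}\exp((\log n)^{1/2+o(1)})$, and even a bounded entropy integral does not restore the parametric rate. In contrast, if completeness holds only relative to a separate critic class, then $n^{-1/(2+\beta)}$ cannot be improved. We also extend the upper bounds to policy optimization under single-policy coverage.

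## 1 Introduction

In off-policy evaluation, one observes $n$ transitions of an unknown Markov decision process (MDP) and estimates the value
$$J=(1-\gamma)\,\mathbb E_{\pi^e}\Big[\sum_{t\ge0}\gamma^t r_t\Big]$$
of a policy $\pi^e$ that did not generate them. Large state spaces require a model. The standard one is a class $\mathbb Q$ of $q$-functions that is *Bellman complete*, meaning $\mathcal B\mathbb Q\subset\mathbb Q$ for the Bellman operator $\mathcal B$ (Munos and Szepesvári, 2008; Chen and Jiang, 2019).

Uehara et al. (2021) give a systematic account of the rates available with general function classes. Under completeness alone, their policy value estimator inherits the rate for estimating the $q$-function, which is $n^{-1/(2+\beta)}$ for entropy exponent $\beta<2$. To reach $n^{-1/2}$ they use a second class that contains the marginal importance weight $w$. For first-order efficiency they also require completeness of that class, a recovery assumption, and a condition on the product of two rates. They leave the matching lower bounds open. Our first question is therefore:

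> *What is the best rate for OPE under Bellman completeness, and does root-$n$, first-order efficient estimation require a model for the weights?*

We show that for $\beta<2$ no such model is required. When $\gamma=0$, weight models can be avoided by choosing weights that balance $\mathbb Q$ between the sample and the target distribution (Kallus, 2018; Hirshberg and Wager, 2021). When $\gamma>0$ this is circular, because each target moment is itself a policy value. We resolve the circularity by induction on the size of the functions being balanced, from the smallest to the largest.

Minimax methods are usually analyzed under a variant of completeness in which Bellman residuals lie in a separate critic class. Existing upper bounds for general classes are the same under both conditions. This suggests a second question:

> *Are the two forms of completeness statistically equivalent?*

They are not. Under critic completeness, the rate $n^{-1/(2+\beta)}$ is unimprovable even when $\mathbb Q$ has two elements.

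The paper is organized as follows, and Table 1 summarizes the rates.

- (Sections 3 and 4) We construct a minimax estimator whose critics are computed from the data, and bound its error for an arbitrary complete class.
- (Section 5) We prove first-order efficiency for $\beta<2$.
- (Section 6) We prove the lower bounds.
- (Section 7) We treat approximate completeness and policy optimization.

Sections 8 and 9 discuss related work and open questions. The proofs are in the appendix.

**Table 1.** Rates for $J$. The classes $\mathbb Q$ and $\mathbb G$ have entropy exponent $\beta$, and $\mathbb W$ has exponent $\beta_w$. The second column omits logarithms. Entries marked $*$ were obtained for sieve estimators, and $\dagger$ also needs $w$-completeness and recovery.

| Assumptions | Uehara et al. | Our upper bound | Our lower bound |
|---|---|---|---|
| $\mathcal B\mathbb Q\subset\mathbb Q$, $\beta<2$ | $n^{-\frac1{2+\beta}}$ | $n^{-\frac12}$, efficient | $n^{-\frac12}$ |
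| $\mathcal B\mathbb Q\subset\mathbb Q$, $\beta=2$ | $n^{-\frac14}$ | $n^{-\frac12}e^{O(\sqrt{\log n\log\log n})}$ | $n^{-\frac12}e^{c\sqrt{\log n}}$ |
| $\mathcal B\mathbb Q\subset\mathbb Q$, $\beta>2$ | $n^{-\frac1{2+\beta}}$ $(*)$ | $n^{-\frac1\beta+o(1)}$ | $n^{-\frac1\beta}$ |
| $\mathcal B\mathbb Q\subset\mathbb Q$, $w\in\mathbb W$, $\beta_w\ge\beta>2$ | $n^{-\frac1{2+\beta}-\frac1{2+\beta_w}}$ $(*,\dagger)$ | $n^{-\frac{\beta+\beta_w}{\beta(2+\beta_w)}+o(1)}$ | $n^{-\frac{\beta+\beta_w}{\beta(2+\beta_w)}}$ |
| $q_e\in\mathbb Q$, $(\mathcal B-I)\mathbb Q\subset\mathbb G$ | $n^{-\frac1{2+\beta}}$ ($*$ if $\beta>2$) | | $n^{-\frac1{2+\beta}}$ |
| $q_e\in\mathbb Q$, $w\in\mathbb W$, $\beta_w=\beta$ | $n^{-\frac1{2\vee\beta}}$ | | $n^{-\frac1{2\vee\beta}}$ |

### 1.1 Notation

The norm $\|\cdot\|_\infty$ is the supremum over all state-action pairs. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the expectation $\mathbb E$ refer to the data distribution. Sums and differences of sets are elementwise. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\lesssim_\beta b$ if $c$ may depend on $\beta$. Throughout, $H=1/(1-\gamma)$ and $\delta\in(0,1/2]$.

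Let $N(\tau,\mathbb F)$ be the least number of sets of $\|\cdot\|_\infty$-diameter at most $\tau$ that cover $\mathbb F$, and put $N(\tau)=N(\tau,\mathbb Q)$. A class has *exponent* $\beta>0$, with constant $K\ge1$, if $\log N(\tau,\mathbb F)\le K\tau^{-\beta}$ for all $\tau\in(0,1]$.

## 2 Problem Setup

We observe $n$ independent copies of $(x,r,s')$. The pair $x=(s,a)$ has an unknown law $\mu$, and $(r,s')$ is drawn from the MDP given $x$. The discount $\gamma\in[0,1)$, the initial law $d_0$ and the policy $\pi^e$ are known. For bounded $f$, let $f^+=\mathbb E_{a'\sim\pi^e(\cdot\mid s')}f(s',a')$, and define
$$Pf(x)=\gamma\,\mathbb E[f^+\mid x],\qquad \mathcal Bq(x)=\mathbb E[r\mid x]+Pq(x),\qquad \Delta_q=r+\gamma q^+-q(x).$$
The MDP defines $P$ and $\mathcal B$ at every $x$, including those outside the support of $\mu$. The $q$-function $q_e$ is the fixed point of $\mathcal B$.

Let $\nu=d_0\times\pi^e$, and let $d(f)=(1-\gamma)\sum_{t\ge0}\nu(P^tf)$ be the discounted occupancy measure. For all bounded $f$ and $q$,
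$$d(f)=(1-\gamma)\nu(f)+d(Pf),\qquad J=(1-\gamma)\nu(q)+d(\mathcal Bq-q).\tag{1}$$

**Assumption 1 (Concentrability).** The measure $d$ has a density $w$ with respect to $\mu$, and $0\le w\le C$ for a known $C$.

**Assumption 2 (Completeness).** The known, nonempty class $\mathbb Q$ satisfies $\mathcal B\mathbb Q\subset\mathbb Q$.

We choose units so that $|r|\le1$ and $\|q\|_\infty\le1$ on $\mathbb Q$, typically by dividing by $R_{\max}H$. Passing to the closure of $\mathbb Q$ preserves Assumption 2 and $N(\tau)$. Since $\mathcal B^tq\to q_e$ uniformly, we may therefore assume $q_e\in\mathbb Q$.

By *critic completeness* we mean that $q_e\in\mathbb Q$ and $(\mathcal B-I)\mathbb Q\subset\mathbb G$ for a known class $\mathbb G$. Up to scaling, this is the condition of Uehara et al. (2021). Assumption 2 implies it with $\mathbb G=\mathbb Q-\mathbb Q$, which has the same exponent as $\mathbb Q$.

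## 3 Minimax Estimators with Data-Driven Critics

Fix $M\ge1$ and scales $2=\tau_0\ge\tau_1\ge\dots\ge\tau_M>0$ with $N(\tau_M)<\infty$. Define
$$D_j=\{f\in\mathbb Q-\mathbb Q:\|f\|_\infty\le\tau_j\}.$$
Since $P(q-q')=\mathcal Bq-\mathcal Bq'$, completeness gives
$$PD_j\subset D_j.\tag{2}$$
Thus estimating $d$ on $D_j$ is a self-contained problem. The next lemma shows that it is a finite problem modulo $D_{j+1}$.

**Lemma 3.1.** There is $F_0\subset\mathbb Q$ with $|F_0|\le N(\tau_1)$ such that every $q\in\mathbb Q$ has a representative $[q]_0\in F_0$ with $q-[q]_0\in D_1$. For $1\le j<M$, there is $F_j\subset D_j$ with $|F_j|\le N(\tau_{j+1})^2$ such that every $f\in D_j$ has a representative $[f]_j\in F_j$ with
$$f-[f]_j\in D_{j+1}+D_{j+1},\qquad \|[f]_j\|_\infty\le\|f\|_\infty+\tfrac12(1-\gamma)\tau_{j+1}.$$

Once $d$ has been estimated on the finer scales, we can restrict attention to weight vectors that balance $D_{j+1}$. These vectors nearly agree on every remainder $f-[f]_j$. Finitely many extreme ones then suffice as critics at scale $j$, and the remainder can be absorbed into a scalar offset.

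The procedure can use a *pilot* function $\hat w$ with values in $[0,C]$ and a radius $\rho\in(0,1]$ such that $\|\hat w-w\|_1\le\rho$. The default $\hat w=0$, $\rho=1$ is always valid.

Take $n$ divisible by four, and let $I_0$ be half of the sample. From a third quarter take disjoint folds $I_1,\dots,I_{M-1}$ of sizes $n_j=\lfloor2^{-j-2}n\rfloor$, and put $n_0=n/2$. The last quarter is reserved for the pilot. Write $\mathbb E_j$ and $\|\cdot\|_{2,j}$ for the empirical mean and norm on $I_j$. Define
$$\ell_j=\log\frac{64\cdot4^jN(\tau_{j+1})^6}{\delta},\qquad \eta_j=5\tau_j\sqrt{\frac{C\ell_j}{n_j}},\qquad L_j=\Big\lceil H\log\frac{2\tau_j}{\tau_{j+1}}\Big\rceil,$$
$$\omega_M=8\rho\tau_M,\qquad \omega_j=14L_j(\eta_j+\omega_{j+1})\quad(1\le j<M).\tag{3}$$

For $j=M-1,\dots,0$, carry out the following steps. Steps 3 and 4 are omitted when $j=0$.

1. **Balance the finer scales.** Let $U_j$ be the polytope of all $u\in[0,C]^{I_j}$ satisfying $\mathbb E_ju\le4$, $\mathbb E_j|u-\hat w|\le4\rho$, and
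$$|\mathbb E_j[uf]-m_l(f)|\le\tfrac37\omega_l\qquad\text{for all }f\in F_l,\ j<l<M.$$
If it is empty, put $U_j=\{0\}$.

2. **Extract critics.** For every ordered pair $f,g\in F_j$, choose a maximizer of $\mathbb E_j[u(f-g)]$ over $U_j$, breaking ties by a fixed rule. These maximizers form $\mathbb W_j$.

3. **Estimate the transition.** For $f\in F_j$, let $(\hat Pf,\hat c(f))$ solve
$$\min_{g,c}\ \max_{u\in\mathbb W_j}\big|\mathbb E_j[u(\gamma f^+-g)]-c\big|,$$
over $c\in\mathbb R$ and $g\in F_j$ with $\|g\|_\infty\le\gamma\|f\|_\infty+\frac12(1-\gamma)\tau_{j+1}$.

4. **Estimate $d$ on $F_j$.** With any $u\in\mathbb W_j$, put
$$m_j(f)=\sum_{t=0}^{L_j-1}\big\{(1-\gamma)\nu(\hat P^tf)+\hat c(\hat P^tf)\big\}+\mathbb E_j[u\,\hat P^{L_j}f].$$

Finally, consider the doubly robust score
$$\psi(u,q)=(1-\gamma)\nu(q)+\mathbb E_0[u\Delta_q].$$
Call $p\in F_0$ *admissible* if $\mathbb E_0[(p'-p)\Delta_p]\le(2\tau_1+\eta_0)\|p'-p\|_{2,0}$ for all $p'\in F_0$. Let $\hat p$ be an admissible $p$ for which the interval spanned by $\{\psi(u,p):u\in\mathbb W_0\}$ is shortest. The estimator $\hat J$ is the midpoint of that interval, or $0$ if no $p$ is admissible.

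The critics in $\mathbb W_j$ never use the rewards or next states of $I_j$. They therefore cannot overfit the noise against which they are evaluated.

## 4 Finite Sample Analysis under $q$-completeness

**Theorem 4.1 (Finite sample error bound).** Suppose Assumptions 1 and 2 hold. Suppose the pilot is independent of the folds, $\|\hat w-w\|_1\le\rho$, and
$$n\rho\ge2^{M+2}C\log(8M/\delta).\tag{4}$$
Then, with probability at least $1-\delta$,
$$|\hat J-J|\le2\omega_1+4\eta_0,\tag{5}$$
$$\big|\hat J-J-\mathbb E_0[w\Delta_{q_e}]\big|\lesssim\omega_1+\sqrt\rho\,\eta_0+H\sqrt C(\tau_1+\eta_0)\eta_0.\tag{6}$$

With $\Lambda_j=\prod_{l=1}^j14L_l$, recursion (3) gives
$$\omega_1=\sum_{j=1}^{M-1}\Lambda_j\eta_j+8\Lambda_{M-1}\rho\tau_M.$$
This is a discretized entropy integral in which scale $j$ is amplified by $\Lambda_j$. The choice $M=1$ gives the familiar trade-off $\tau+\sqrt{\log N(\tau)/n}$, and hence the rate $n^{-1/(2+\beta)}$. Using more scales improves the rate. Theorem 6.1(2) shows that the amplification cannot be removed altogether.

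### 4.1 Analysis of the error term

Suppose that Assumptions 1 and 2 hold and that $\mathbb Q$ has exponent $\beta$. Put
$$\varepsilon=\sqrt{C\{K+\log(1/\delta)\}/n}.$$
In the next two results, the estimator returns $0$ when $n$ is too small for (4).

**Corollary 4.2 (Parametric rate).** Let $\beta<2$. With the default pilot and suitable scales, with probability at least $1-\delta$,
$$|\hat J-J|\lesssim_\beta(H\log2H)^{\frac\beta{2-\beta}}\sqrt{\frac{C\{K+\log(1/\delta)\}}n}.$$

The class need not be linear or convex, and $\mu$ need not have a density.

**Example 1 (Hölder classes).** Suppose the mean reward and the transition densities are uniformly Hölder of order $p$ in $x\in[0,1]^m$. Then the functions bounded by $R_{\max}H$ in a sufficiently large Hölder ball form a complete class with $\beta=m/p$. For $p>m/2$, Corollary 4.2 improves $n^{-p/(2p+m)}$ to $n^{-1/2}$, however irregular $\mu$ and $w$ are.

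**Corollary 4.3 (Large classes).** Let $\beta\ge2$, and let the pilot have radius $\rho\in[\varepsilon,1]$. For every $M\ge1$ there are scales such that, with probability at least $1-\delta$,
$$|\hat J-J|\le\{cH\log(e/\varepsilon)\}^M\,\rho\,(\varepsilon/\rho)^{\frac2\beta(1-\frac1M)},$$
where $c$ is universal.

Fix the other parameters, and take $\rho=1$ and $M\asymp\sqrt{\log n/\log\log n}$. The bound becomes $n^{-1/\beta}\exp\{O(\sqrt{\log n\log\log n})\}$.

### 4.2 Using information about the weights

A pilot can be selected from any finite list of functions, without a completeness condition. This rests on the contraction of the adjoint Bellman operator, which van der Laan and Kallus (2026) exploit in Kullback–Leibler divergence. We use an elementary $L^1$ version.

**Lemma 4.4.** Suppose Assumption 1 holds. Let $w_1,\dots,w_D$ take values in $[0,C]$, and put $\alpha=\min_k\|w_k-w\|_1$. From $n/4$ observations one can select $\hat w$ from this list so that, with probability at least $1-\delta$,
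$$\|\hat w-w\|_1\lesssim H\alpha+HC\sqrt{\log(D/\delta)/n}.$$

**Corollary 4.5.** In the setting of Section 4.1, let $\beta>2$, and let $w$ belong to a known class of exponent $\beta_w$. With the other parameters fixed, one can attain
$$|\hat J-J|\le n^{-\frac{\beta+\beta_w}{\beta(2+\beta_w)}+o(1)}$$
with probability at least $1-\delta$.

When $\beta_w>\beta$, this is polynomially faster than the product of the two nonparametric rates.

## 5 First-Order Efficiency under $q$-completeness

The nonparametric efficiency bound for $J$ is $\mathrm{EB}=\mathbb E[w^2\Delta_{q_e}^2]$ (Kallus and Uehara, 2022). Following Uehara et al. (2021), we call a bound first-order efficient if it equals the sub-Gaussian deviation with variance $\mathrm{EB}/n$, up to an $o(n^{-1/2})$ remainder. Let $\mathbb P_n$ denote the mean over the full sample.

**Theorem 5.1 (First-order efficiency).** Suppose Assumptions 1 and 2 hold, $\mathbb Q$ has exponent $\beta<2$, and $\varepsilon$ is below a universal constant. Take any list $w_1,\dots,w_D$ as in Lemma 4.4. There is an estimator $\tilde J$, which does not use $\alpha$, such that with probability at least $1-\delta$,
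$$\big|\tilde J-J-\mathbb P_n[w\Delta_{q_e}]\big|\le R_n:=c_\beta\Big\{(H\log2H)^{\frac2{2-\beta}}+H\sqrt C\Big\}\,a_n^{\frac{2-\beta}5}\,\varepsilon,$$
where $a_n=H\alpha+HC\sqrt{\log(D/\delta)/n}+\varepsilon$ and $c_\beta$ depends only on $\beta$. Consequently, with probability at least $1-\delta-\delta'$,
$$|\tilde J-J|\le\sqrt{\frac{2\,\mathrm{EB}\log(2/\delta')}n}+\frac{2C\log(2/\delta')}n+R_n.$$

The remainder is $o(n^{-1/2})$ whenever $a_n\to0$, however slowly. This can be arranged without knowing anything further about $w$.

Suppose the $\sigma$-field of the state-action space is generated by a countable algebra, as holds for any standard Borel space. Enumerate the simple functions on that algebra with rational values in $[0,C]$, and use the first $n$ as the list. For every $\mu$, these functions approximate every $[0,C]$-valued function in $L^1(\mu)$. Hence $\alpha\to0$, and **the bound is first-order efficient for every MDP satisfying Assumptions 1 and 2**.

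This convergence of $\sqrt nR_n$ to zero holds for each fixed MDP. If $w$ lies in a known totally bounded class, slowly refining nets of that class make it uniform.

## 6 Lower Bounds

**Theorem 6.1.** Fix $\gamma\in(0,1)$ and the exponents. There is $c>0$ such that the following holds for all large $n$, in each case below. There are finite state and action spaces, known $d_0$, $\pi^e$ and function classes, and a family of MDPs and data distributions satisfying the stated conditions, such that
$$\inf_{\hat J}\ \sup\ \Pr(|\hat J-J|\ge c\,r_n)\ge\tfrac13.$$
Here Assumption 1 holds with $C=18$, and $K$ is a universal constant.

1. $\mathbb Q$ is complete with exponent $\beta$, and $r_n=n^{-1/(2\vee\beta)}$.
2. $\mathbb Q$ is complete with exponent $2$, $\int_0^1\sqrt{\log N(\tau)}\,d\tau\le K$, and $r_n=n^{-1/2}e^{c\sqrt{\log n}}$.
3. $\mathbb Q$ is complete with exponent $\beta>2$, $w$ lies in a class of exponent $\beta_w\ge\beta$, and $r_n=n^{-(\beta+\beta_w)/(\beta(2+\beta_w))}$.
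4. $|\mathbb Q|=2$, critic completeness holds with a class of exponent $\beta$, and $r_n=n^{-1/(2+\beta)}$.
5. $|\mathbb Q|=2$, $q_e\in\mathbb Q$, $w$ lies in a class of exponent $\beta_w$, and $r_n=n^{-1/(2\vee\beta_w)}$.

The instances may depend on $n$, as is appropriate for converses to bounds that use a class only through its entropy.

Parts 1–3 show that the exponents in Section 4 are optimal in the stated ranges. Part 2 also rules out any bound by the usual entropy integral over $\sqrt n$, even with polylogarithmic factors. Part 4 and Corollary 4.2 separate the two forms of completeness. Parts 4 and 5 match the corresponding rates of Uehara et al. (2021).

**Remark 1.** Uehara et al. also assume a bounded density ratio between the next-state and current-state laws. We do not assume this, and the instances for parts 2, 4 and 5 violate it. Appendix A.4 shows that imposing such a bound changes the exponents in parts 4 and 5 by an amount that tends to zero as the bound grows.

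## 7 Extensions

### 7.1 Approximate completeness

Suppose only that every $\mathcal Bq$ is within $\epsilon_0$ of $\mathbb Q$ in sup norm. The closed $H\epsilon_0$-neighborhood of $\mathbb Q$ is then exactly complete, because $\gamma H\epsilon_0+\epsilon_0=H\epsilon_0$. Its covering number at any scale $\tau\ge4H\epsilon_0$ is at most $N(\tau/2)$. After a change of units, Theorem 4.1 applies to this neighborhood with any scales satisfying $\tau_M\ge4H\epsilon_0$.

### 7.2 Policy optimization

Let $\Pi$ be a finite policy class. For each $\pi\in\Pi$, run Section 3 with the default pilot to obtain critics $\mathbb W_0^\pi$ and a score $\psi^\pi$. Define
$$\underline J(\pi)=\inf_{q\in\mathbb Q}\ \max_{u\in\mathbb W_0^\pi}\psi^\pi(u,q),\qquad \hat\pi\in\arg\max_{\pi\in\Pi}\underline J(\pi).$$

**Theorem 7.1.** Suppose $q_\pi\in\mathbb Q$ for all $\pi\in\Pi$, and (4) holds with $\rho=1$. Fix any $\pi^*\in\Pi$ for which Assumptions 1 and 2 hold. With probability at least $1-2\delta$,
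$$J(\pi^*)-J(\hat\pi)\lesssim\omega_1+\eta_0+\sqrt{C\log|\Pi|/n}.$$
For $\beta<2$ and the scales of Corollary 4.2, the right side is $\lesssim_\beta(H\log2H)^{\beta/(2-\beta)}\varepsilon+\sqrt{C\log|\Pi|/n}$.

Coverage and completeness are needed only for the comparator $\pi^*$.

## 8 Discussion of Related Work

**Completeness with general classes.** Analyses of fitted iteration and Bellman residual minimization control the value error through a norm of the residual, and so inherit its nonparametric rate (Antos et al., 2008; Munos and Szepesvári, 2008; Uehara et al., 2021). Pessimistic analyses such as Xie et al. (2021) also pass through residual norms. Chen and Qi (2022) give minimax rates for the $q$-function itself. Our estimator controls the average residual directly.

**Parametric and sieve models.** Root-$n$ rates are known for linear and smooth parametric classes (Duan and Wang, 2020; Zhang et al., 2022). The closest nonparametric result is that of Wang, Qi and Wong (2024), who study finite-horizon evaluation with linear sieves and data densities bounded above and below. Without a weight model, they obtain $n^{-1/2}$ when $p>m$, in the notation of Example 1. They reach $p>m/2$ by assuming smooth weights. Corollary 4.2 covers the whole range $\beta<2$ for arbitrary classes.

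**Weight models.** Minimax methods obtain root-$n$ rates from a small weight or test class (Uehara et al., 2020, 2021; Zanette and Wainwright, 2022). Van der Laan and Kallus (2026) show that a weight model can replace completeness, and give a doubly robust bound of product form. Our results go in the opposite direction, using completeness to remove the weight model.

**Balancing and selection.** Beyond the case $\gamma=0$, balancing has been developed for sequential linear models (Viviano and Bradic, 2021) and for sieve models of MDPs (Wang, Qi and Wong, 2023). Our pairwise critics follow the minimum distance idea of Yatracos (1985). The score intervals and pessimistic objective are related to Jiang and Huang (2020), and the adaptation in Theorem 5.1 is that of Lepski (1991). To our knowledge, the induction over the invariant sets $D_j$ is new.

**Lower bounds.** Our first construction follows the mixture method of Robins et al. (2009). The second builds on the planted subsets of Foster et al. (2022), which were developed further by Jia et al. (2024). We modify that idea to preserve completeness and to double the error at each scale. Xi and Xie (2026) give horizon lower bounds for policy optimization with finite complete classes.

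## 9 Summary and Future Work

Under Bellman completeness and bounded weights, the minimax exponent of OPE is $\min(1/2,1/\beta)$. For $\beta<2$, first-order efficiency requires no weight model. Under critic completeness the exponent is only $1/(2+\beta)$.

Several questions remain. Our estimator enumerates covers, so the results are statistical rather than computational. The degree of $H$ in Corollary 4.2 diverges as $\beta\uparrow2$, and we do not know whether it must. We have not determined the joint rate when $\beta_w<\beta$ and $\beta>2$, or the rate under $w$-completeness alone. Extending Theorem 7.1 to nonparametric policy classes is also open.

## References

Antos, A., Szepesvári, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.

Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.

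Chen, X. and Qi, Z. (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Duan, Y. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.

Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Kallus, N. (2018). Balanced policy evaluation and learning. *NeurIPS*.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.

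Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.

Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.

Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W. and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: Estimating treatment effects over time. Preprint.

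Wang, J., Qi, Z. and Wong, R. (2023). Projected state-action balancing weights for offline reinforcement learning. *Annals of Statistics*.

Wang, J., Qi, Z. and Wong, R. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. *ICML*.

Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.

Zanette, A. and Wainwright, M. (2022). Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.

Zhang, R., Zhang, X., Ni, C. and Wang, M. (2022). Off-policy fitted Q-evaluation with differentiable function approximators: Z-estimation and inference theory. *ICML*.

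## A Proofs

### A.1 Proof of Section 3

**Proof of Lemma 3.1.** For $F_0$, take one point from each cell of a partition of $\mathbb Q$ into $N(\tau_1)$ sets of diameter at most $\tau_1$.

For $j\ge1$, partition $\mathbb Q$ at diameter $\tau_{j+1}$. For each ordered pair of cells $(A,A')$ such that $(A-A')\cap D_j$ is nonempty, select an element of this set whose norm is within $(1-\gamma)\tau_{j+1}/2$ of the infimum over the set. Suppose $f=q-q'\in D_j$ with $q\in A$ and $q'\in A'$, and let $[f]_j=p-p'$ be the selected element. The norm bound holds by construction, and $f-[f]_j=(q-p)+(p'-q')\in D_{j+1}+D_{j+1}$. ∎

### A.2 Proof of Section 4

We use Bernstein's inequality in the following form. The mean of $m$ independent copies of a centered variable, with variance at most $\sigma^2$ and magnitude at most $b$, exceeds $\sqrt{2\sigma^2t/m}+2bt/(3m)$ with probability at most $e^{-t}$.

Write $\|f\|_d^2=d(f^2)$. Jensen's inequality and (1) give
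$$\|Pf\|_d^2\le\mathbb E[w(\gamma f^+)^2]\le\gamma\,d(P(f^2))\le\gamma\|f\|_d^2.\tag{7}$$

**Proof of Theorem 4.1.** We identify $w$ with its vector of values on a fold. Put $\xi_f=\gamma f^+-Pf(x)$ and $\zeta_q=r+\gamma q^+-\mathcal Bq(x)$, so that $\Delta_q=\mathcal Bq-q+\zeta_q$.

**First step: concentration.** With probability at least $1-\delta$, all of the following hold.

- **(E1)** $\mathbb E_jw\le4$ and $\mathbb E_j|w-\hat w|\le4\rho$ for every $j$.
- **(E2)** $|(\mathbb E_j-\mathbb E)[wf]|\le\eta_l$ for $j\le l<M$ and $f\in F_l\cup PF_l$. Also, $|(\mathbb E_0-\mathbb E)[w\Delta_p]|\le\frac32\eta_0$ for $p\in F_0$.
- **(E3)** $|\mathbb E_j[u\xi_f]|\le\eta_l$ for $1\le l<M$, $j\in\{0,l\}$, $u\in\mathbb W_j$ and $f\in F_l$. Also, $|\mathbb E_0[v\zeta_p]|\le\eta_0\|v\|_{2,0}/(3\sqrt C)$ for $p\in F_0$ and $v\in\mathbb W_0\cup(\mathbb W_0-w)\cup(F_0-F_0)$.
- **(E4)** For $p,p'\in F_0$, we have $\|p-p'\|_2^2\le2\|p-p'\|_{2,0}^2+\eta_0^2$ and
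$$|(\mathbb E_0-\mathbb E)[w(\Delta_p-\Delta_{q_e})]|\lesssim\eta_0\|p-q_e\|_d+\eta_0^2.$$

By (4), $n_j\ge2^{-j-3}n\ge C\log(8M/\delta)/\rho$. Bernstein's inequality then gives (E1), with total failure probability at most $\delta/4$.

For (E2), let $\kappa=\sqrt{C\ell_l/n_l}$, and recall that $n_j\ge n_l$ and $\mathbb Ew^2\le C$. If $|f|\le\tau$ and $\kappa\le1$, Bernstein's inequality bounds the deviation by $\tau(\sqrt2\kappa+4\kappa^2/3)\le5\tau\kappa$. If $\kappa>1$, the deviation is at most $5\tau$ by (E1). The second claim follows in the same way from $|\Delta_p|\le3$.

For (E3), condition on the pilot, the folds $I_{j+1},\dots,I_{M-1}$, and the state-action pairs of $I_j$. This fixes $\mathbb W_j$, while the noise terms remain independent and centered. Each lies in an interval of length $2\tau_l$, where $l=0$ for $\zeta_p$. For a multiplier $v$, Hoeffding's inequality gives the bound $\tau_l\|v\|_{2,j}\sqrt{2\ell_l/n_j}$. Every critic satisfies $\|u\|_{2,j}^2\le4C$, which gives the first claim.

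Both parts of (E4) follow from Bernstein's inequality. For the first, $(p-p')^2\in[0,4]$. For the second, (7) bounds the variance by $4C\|p-q_e\|_d^2$, and the variable is bounded by $4C$.

At most $8(l+1)N(\tau_{l+1})^6$ inequalities in (E2)–(E4) involve $\eta_l$. Each contributes failure probability at most $2e^{-\ell_l}$. The sum over $l$ is at most $\delta/2$. We work on the resulting event from now on.

**Second step: feasible weights agree on the finer scales.** For $u,u'\in U_j$ and $j<l\le M$, we claim that
$$|\mathbb E_j[(u-u')h]|\le\omega_l\qquad\text{for all }h\in D_l.\tag{8}$$
For $l=M$, this follows from $\mathbb E_j|u-u'|\le8\rho$. For $l<M$, write $h$ as $[h]_l$ plus two elements of $D_{l+1}$. The balance constraints and downward induction give the bound $\frac67\omega_l+2\omega_{l+1}\le\omega_l$.

**Third step: induction over scales.** We prove by downward induction that $w\in U_j$ and, for $j\ge1$,
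$$|m_j(f)-d(f)|\le5L_j(\eta_j+\omega_{j+1})\qquad\text{for all }f\in F_j.\tag{9}$$
Suppose (9) holds at all levels $l$ with $j<l<M$, which is vacuous when $j=M-1$. For $f\in F_l$, (E2) gives
$$|\mathbb E_j[wf]-m_l(f)|\le6L_l(\eta_l+\omega_{l+1})=\tfrac37\omega_l.$$
Together with (E1), this shows $w\in U_j$.

Now let $j\ge1$ and $f\in F_j$. By (2), we may define
$$g^*=[Pf]_j,\qquad h=Pf-g^*\in D_{j+1}+D_{j+1},\qquad c^*=\mathbb E_j[wh].$$
The pair $(g^*,c^*)$ is feasible in Step 3 of the procedure. For $u\in\mathbb W_j$,
$$\mathbb E_j[u(\gamma f^+-g^*)]-c^*=\mathbb E_j[u\xi_f]+\mathbb E_j[(u-w)h].$$
By (E3) and (8), this has magnitude at most $\eta_j+2\omega_{j+1}$. The minimizer satisfies the same bound. Subtracting gives
$$\big|\mathbb E_j[u(g^*-\hat Pf)]+c^*-\hat c(f)\big|\le2\eta_j+4\omega_{j+1}\qquad\text{for all }u\in\mathbb W_j.$$

The set $\mathbb W_j$ contains both a maximizer and a minimizer of $\mathbb E_j[u(g^*-\hat Pf)]$ over $U_j$. The last inequality therefore holds throughout $U_j$, and in particular at $u=w$. There its left side equals $|\mathbb E_j[w(Pf-\hat Pf)]-\hat c(f)|$. By (E2) and (1),
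$$\big|d(f)-(1-\gamma)\nu(f)-\hat c(f)-d(\hat Pf)\big|\le4(\eta_j+\omega_{j+1}).\tag{10}$$

The norm constraint in Step 3 gives $\|\hat P^tf\|_\infty\le\gamma^t\tau_j+\tau_{j+1}/2$. Hence $\hat P^{L_j}f\in F_j\cap D_{j+1}$. By (8) and (E2), the last term of $m_j(f)$ is within $\omega_{j+1}+\eta_j$ of $d(\hat P^{L_j}f)$. Summing (10) over $f,\hat Pf,\dots,\hat P^{L_j-1}f$ proves (9).

**Fourth step: the final interval.** For $u\in\mathbb W_0$ we have $\|u-w\|_{2,0}^2\le8C\rho$. Thus (E3) gives $|\mathbb E_0[(u-w)\zeta_p]|\le z:=\sqrt\rho\,\eta_0$.

For $p\in F_0$, put $p'=[\mathcal Bp]_0$. Then
$$\psi(u,p)-\psi(w,p)=\mathbb E_0[(u-w)(p'-p)]+\mathbb E_0[(u-w)(\mathcal Bp-p')]+\mathbb E_0[(u-w)\zeta_p].$$
The first term is nonnegative for one critic and nonpositive for another. The other two terms total at most $\omega_1+z$ in magnitude. So $\psi(w,p)$ lies within $\omega_1+z$ of the interval associated with $p$.

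For $p^*=[q_e]_0$, we have $\mathcal Bp^*-p^*=P(p^*-q_e)+(q_e-p^*)\in D_1+D_1$. By (E3), $p^*$ is admissible. By (8), its interval has length at most $2(\omega_1+z)$. The interval of $\hat p$ is no longer, so
$$|\hat J-\psi(w,\hat p)|\le2(\omega_1+z).\tag{11}$$
By (1), $\psi(w,p)-J=(\mathbb E_0-\mathbb E)[w\Delta_p]$. Now (E2) proves (5).

**Fifth step: linear expansion.** Put $v=[\mathcal B\hat p]_0-\hat p$. Admissibility and (E3) give
$$\|v\|_{2,0}^2=\mathbb E_0[v\Delta_{\hat p}]-\mathbb E_0[v\zeta_{\hat p}]+\mathbb E_0\big[v([\mathcal B\hat p]_0-\mathcal B\hat p)\big]\le(3\tau_1+2\eta_0)\|v\|_{2,0}.$$
By (E4), $\|\mathcal B\hat p-\hat p\|_2\lesssim\tau_1+\eta_0$. Since $\hat p-q_e=(\hat p-\mathcal B\hat p)+P(\hat p-q_e)$, inequality (7) yields
$$\|\hat p-q_e\|_d\le\frac{\sqrt C\,\|\mathcal B\hat p-\hat p\|_2}{1-\sqrt\gamma}\lesssim H\sqrt C(\tau_1+\eta_0).$$
Combining this with (11), (E4) and $\mathbb E[w\Delta_{q_e}]=0$ proves (6). ∎

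**Proof of Corollary 4.2.** Whenever $\tau_1\le1$ and (4) holds, the entropy condition gives
$$\eta_j\lesssim2^j\tau_j\tau_{j+1}^{-\beta/2}\varepsilon.\tag{12}$$
Take $\theta^{-1}=c_\beta(H\log2H)^{2/(2-\beta)}$ and $L=\lceil H\log(2/\theta)\rceil$, with $c_\beta$ large enough that $\theta\le1/2$ and $56L\theta^{1-\beta/2}\le1$.

For later use, allow any $\tau\in(0,1]$ and $\rho\in[24\varepsilon^2,1]$. Put $\tau_j=\tau\theta^{j-1}$ for $j\ge1$. Condition (4) holds at $M=1$, and we take the largest $M$ for which it holds. Maximality gives $\rho\lesssim4^M\varepsilon^2$. Since $14L\theta\le1/4$,
$$\omega_1\lesssim\theta^{-1}\tau^{1-\beta/2}\varepsilon\sum_{j\ge1}(28L\theta^{1-\beta/2})^j+4^{-M}\rho\tau.$$
Therefore
$$\omega_1\lesssim\theta^{-1}\tau^{1-\beta/2}\varepsilon,\qquad\eta_0\lesssim\tau^{-\beta/2}\varepsilon.\tag{13}$$
With $\rho=1$ and $\tau=\theta$, (5) gives $|\hat J-J|\lesssim\theta^{-\beta/2}\varepsilon$. If $24\varepsilon^2>1$, the estimator $0$ suffices because $|J|\le1$. ∎

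**Proof of Corollary 4.3.** Put $\tau_*=(\varepsilon/\rho)^{2/\beta}$ and $\tau_j=\tau_*^{j/M}$ for $j\ge1$. Then $L_j\lesssim H\log(e/\varepsilon)$. Since $\beta\ge2$, (12) gives
$$\eta_j\lesssim2^j\tau_*^{-1/M}\tau_*^{1-\beta/2}\varepsilon=2^j\rho\,\tau_*^{1-1/M}.$$
Substitution in (5) proves the claim when (4) holds. If (4) fails, then $\varepsilon\le\rho\lesssim4^M\varepsilon^2$, so $\varepsilon\gtrsim4^{-M}$. Since $\rho\tau_*\ge\varepsilon$, the claimed bound then exceeds $1$ for large $c$. ∎

**Proof of Lemma 4.4.** Define
$$R(v,f)=\mathbb E[v(f-\gamma f^+)]-(1-\gamma)\nu(f),$$
and let $\hat R$ be its empirical version. Let $f$ range over the functions $\operatorname{sign}(w_k-w_l)$, and choose $\hat w$ to minimize $\max_f|\hat R(\hat w,f)|$ over the list. By Hoeffding's inequality, with probability at least $1-\delta$, all the differences $|\hat R-R|$ are at most some $z\lesssim C\sqrt{\log(D/\delta)/n}$.

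Let $w_*$ attain $\alpha$. Since $R(w,f)=0$, we have $|R(w_*,f)|\le2\alpha$, and hence $|R(\hat w,f)|\le2\alpha+2z$. For $f=\operatorname{sign}(\hat w-w_*)$,
$$(1-\gamma)\|\hat w-w_*\|_1\le R(\hat w,f)-R(w_*,f)\le4\alpha+2z.$$
The triangle inequality finishes the proof. ∎

**Proof of Corollary 4.5.** Apply Lemma 4.4 to a net of the weight class at scale $n^{-1/(2+\beta_w)}$, clipped to $[0,C]$. This gives a pilot with $\rho\asymp n^{-1/(2+\beta_w)}$. Corollary 4.3, with $M\asymp\sqrt{\log n/\log\log n}$, then gives the bound $\rho^{1-2/\beta}n^{-1/\beta+o(1)}$, which is the claimed rate. ∎

### A.3 Proof of Section 5

**Proof of Theorem 5.1.** Put $A=\theta^{-1}+H\sqrt C$, with $\theta$ as above. Suppose first that a valid radius $\rho\in[24\varepsilon,1]$ is known. Take $\tau=\sqrt\rho$ in (13). Then $\eta_0\lesssim\tau$, and (6) becomes
$$|\hat J-Z|\le cA\rho^{(2-\beta)/4}\varepsilon,\qquad Z:=J+\mathbb E_0[w\Delta_{q_e}].\tag{14}$$

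We now adapt to $\rho$. Obtain $\hat w$ from Lemma 4.4 at confidence $\delta/4$, using the reserved quarter, and condition on it. Let $\varepsilon_k$ denote $\varepsilon$ with $\delta$ replaced by $\delta_k=2^{-k-3}\delta$, so that $\varepsilon_k\lesssim\varepsilon\sqrt{k+1}$.

For each $k\ge0$ with $2^{-k}\ge24\varepsilon_k$, compute $\hat J_k$ with radius $2^{-k}$ and confidence $\delta_k$, always using the same $I_0$. Use the default pilot when $k=0$ and $\hat w$ otherwise. Let $T_k$ be the interval centered at $\hat J_k$ with radius $cA2^{-k(2-\beta)/4}\varepsilon_k$. Return the midpoint of the last nonempty intersection $T_0\cap\dots\cap T_k$.

Let $k_*$ be the largest index in the grid with $2^{-k_*}\ge\|\hat w-w\|_1$, or $0$ if there is none. By (14), $Z$ belongs to $T_0,\dots,T_{k_*}$ with probability at least $1-\delta/4$. The output and $Z$ then both lie in $T_{k_*}$. Maximality of $k_*$ gives $2^{-k_*}\lesssim a_n\sqrt{k_*+1}$. Splitting the exponent as $\frac14=\frac15+\frac1{20}$, we obtain
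$$2^{-k_*(2-\beta)/4}\sqrt{k_*+1}\lesssim_\beta a_n^{(2-\beta)/5}.$$
Thus the output is within $R_n$ of $Z$.

Repeat the construction with the two halves exchanged, and let $\tilde J$ be the average of the two outputs. The two values of $Z$ average to $J+\mathbb P_n[w\Delta_{q_e}]$, which proves the first claim. The second follows from Bernstein's inequality, since $|w\Delta_{q_e}|\le3C$. ∎

### A.4 Proof of Section 6

Each family below is indexed by a sign $b$ and by further hidden parameters, with $J=bJ_0$ for a fixed $J_0$. Given $b$, draw the hidden parameters independently and uniformly. Let $\mathcal L,\mathcal L'$ be the one-observation likelihood ratios of two independent draws, relative to a reference law $P_*$ that does not depend on $b$. The $\chi^2$-divergence of the $n$-sample mixture from $P_*^n$ is
$$\mathbb E_{\rm draws}\big[(\mathbb E_*\mathcal L\mathcal L')^n\big]-1.\tag{15}$$
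If this tends to zero for both signs, the total variation distance between the two mixtures tends to zero. Every estimator then errs by at least $|J_0|$, with probability at least $1/2-o(1)$, on some member of the family.

For nonzero $v\in\mathbb F_2^k$, let $\chi_v(s)=(-1)^{v\cdot s}$. These functions are centered and orthonormal under the uniform law.

**Proof of parts 1 and 3.** The states are $\mathbb F_2^k\cup\{\bot\}$ and the actions are $0$ and $1$. The policy $\pi^e$ plays $1$, $d_0$ is uniform on $\mathbb F_2^k$, and all transitions lead to $\bot$.

Half of the data are at $(\bot,1)$. In the other half, $s$ is uniform and action $1$ has probability $(1+\theta\chi_v(s))/2$. For $s\ne\bot$, the reward at $(s,1)$ is $\pm1$ with mean $b\tau\chi_v(s)/(1+\theta\chi_v(s))$. All other rewards vanish. For $\theta,\tau\le1/4$,
$$J=-\frac{(1-\gamma)b\tau\theta}{1-\theta^2},\qquad w(s,1)=\frac{4(1-\gamma)}{1+\theta\chi_v(s)},\qquad w(\bot,1)=2\gamma.$$

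Let $\mathbb Q$ and $\mathbb W$ consist of all the mean reward functions and all the weights in the family. Every $\mathcal Bq$ equals the true mean reward, so $\mathbb Q$ is complete. Both classes have at most $2^{k+1}$ elements, and their diameters are at most $4\tau$ and $11\theta$.

Relative to the law with $\theta=\tau=0$, the likelihood ratio at $s\neq\bot$ is
$$1+\chi_v(s)\{\theta(2a-1)+b\tau r\mathbf 1_{a=1}\}.$$
By orthogonality, (15) is at most $e^{n(\theta+\tau)^2}/(2^k-1)$. This vanishes if $k\to\infty$ and $n(\theta+\tau)^2\le k/2$.

For part 1 with $\beta>2$, take $k=n$, $\theta=1/4$ and $\tau=n^{-1/\beta}/4$. For part 3, take
$$k=\lceil n^{\beta_w/(2+\beta_w)}\rceil,\qquad\theta=k^{-1/\beta_w}/11,\qquad\tau=k^{-1/\beta}/11.$$
The cardinality and diameter bounds give the required exponents, and $\tau\theta\asymp r_n$.

Finally, take $\theta=0$ and replace the mean reward at $(s,1)$ by the constant $bc/\sqrt n$. The usual two-point bound for a Bernoulli mean gives the rate $n^{-1/2}$ in parts 1 and 5. ∎

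**A layered family.** The remaining parts use a single action. The states are an initial state $o$, an absorbing state $\bot$, and layers $Y_j\cup Z_j$ for $j=M,\dots,0$, where
$$Y_j=\mathbb F_2^{k_j}\times\mathbb F_3^{3n},\qquad Z_j=\mathbb F_2^{k_j}\times\{\pm1\},\qquad k_0=1.$$
Characters act on the first coordinate. Let $e$ be the sign coordinate on $Z_j$, extended by zero to $Y_j$.

The hidden parameters are nonzero vectors $v_j\in\mathbb F_2^{k_j}$ for $1\le j\le M$, and a linear hyperplane of $\mathbb F_3^{3n}$. Put $u_j=\chi_{v_j}$ for $j\ge1$, and $u_0=b\chi$, where $\chi$ is the nontrivial character of $\mathbb F_2$. Let $\sigma(y)=1$ if the second coordinate of $y$ lies in the hyperplane, and $\sigma(y)=-1/2$ otherwise. The functions $\sigma$ are centered, and those of distinct hyperplanes are orthogonal.

For $y\in Y_j$, put $\alpha(y)=\sigma(y)\mathbf 1\{u_j(y)=1\}\in\{1,-\frac12,0\}$. Call $y$ *active* if $\alpha(y)=1$. One sixth of $Y_j$ is active.

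Fix $\vartheta\in(0,1]$ and $\lambda,t_1,\dots,t_M\in[0,1/12]$. From $o$, the chain moves with probability $\vartheta$ to a uniform active state of $Y_M$, and otherwise to $\bot$. Layer $0$ leads to $\bot$. For $j\ge1$, the transitions have the following densities with respect to the uniform probability on the destination set. Primes denote evaluation at the next state.
$$\begin{aligned}
Y_j\to Y_{j-1}:&\quad\tfrac{2+\alpha}3+\alpha u'_{j-1}+2\cdot\mathbf 1\{\alpha=1\}(1+u'_{j-1})\sigma',\\
Y_j\to Z_{j-1}:&\quad\tfrac{1-\alpha}3+t_j\big\{(u_j-\alpha)u'_{j-1}+\tfrac12(1-u_j)e'\big\},\\
Z_j\to Z_{j-1}:&\quad1+\tfrac12t_je'+\lambda(u_j+e)(2u'_{j-1}-e').
\end{aligned}$$
Checking the three values of $\alpha$ shows that these define probability kernels. An active state moves to a uniform active state, so the chain started at $o$ never visits any $Z_j$.

The law $\mu$ gives mass $1/3$ to each of $o$ and $\bot$. It divides the remaining mass among the $Y_j$ in proportion to $\gamma^{M-j}$, uniformly within each. Thus $w\le18\vartheta$ on the layers. The values $w(o),w(\bot)\le3$ do not depend on any unknown parameter. Rewards will be deterministic, supported on layer $0$, and known on $Y_0$.

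Let $\mathcal T=P/\gamma$. On layer $j-1$, let $\phi_v$ equal $t_j\chi_v$ on $Y_{j-1}$ and $\chi_v$ on $Z_{j-1}$. Let $\iota$ be the uniform average of $\chi_vu_{j-1}$. Then $\iota\in\{0,1\}$ for $j\ge2$. For $j=1$ we have $\iota=b$, and we write $\phi$ for the only such function. Orthogonality gives
$$\begin{array}{lll}
\text{on }Y_j:&\mathcal T\phi_v=\iota t_ju_j,&\mathcal Te=\tfrac12t_j(1-u_j),\\[2pt]
\text{on }Z_j:&\mathcal T\phi_v=2\iota\lambda(u_j+e),&\mathcal Te=\tfrac12t_j-\lambda(u_j+e).
\end{array}\tag{16}$$

**Lemma A.1.** Suppose $36nt_j^2+n\mathbf 1\{j=M\}\le k_j/2$ for all $j\ge1$, and $\min_{j\ge1}k_j/\log(M+1)\to\infty$. Then (15) tends to zero.

*Proof.* Let $P_*$ have the same $\mu$ and the same observed rewards. Under $P_*$, the transition from $o$ into $Y_M$ is uniform, and the two densities from $Y_j$ are $2/3$ and $1/3+t_je'/2$.

Use the identity $\mathbf 1\{\alpha=1\}=\mathbf 1\{u_j=1\}(1+2\sigma)/3$ to expand $\mathcal L=1+\Sigma+\Phi$. Here $\Sigma$ is a linear combination of $\sigma$, $\sigma'$ and $\sigma\sigma'$ whose coefficients do not involve the $\mathbb F_3$-coordinates. The term $\Phi$ equals $u_M'$ on transitions $o\to Y_M$, equals
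$$\frac{t_ju_j(u'_{j-1}-e'/2)}{1/3+t_je'/2}$$
on transitions $Y_j\to Z_{j-1}$, and vanishes otherwise. The displayed quantity has magnitude at most $6t_j$.

Under $P_*$, given the sets containing the two states, their $\mathbb F_3$-coordinates are uniform and independent of each other and of everything else. So for two draws with different hyperplanes, every term of $\mathbb E_*\mathcal L\mathcal L'$ that involves a $\Sigma$ vanishes. Orthogonality of characters then gives
$$\mathbb E_*\mathcal L\mathcal L'\le1+\sum_{j=1}^M\big(36t_j^2+\mathbf 1\{j=M\}\big)\mathbf 1\{v_j=v_j'\}.$$
For equal hyperplanes, $\mathbb E_*\mathcal L\mathcal L'\le9$ because $\mathcal L\le9$. There are $(3^{3n}-1)/2$ hyperplanes, so (15) is at most
$$\frac{2\cdot9^n}{3^{3n}-1}+\prod_{j=1}^M\Big(1+\frac{e^{k_j/2}}{2^{k_j}-1}\Big)-1\longrightarrow0.\qquad∎$$

**Proof of parts 4 and 5.** Take $M=2$, $k_2=4n$ and $t_2=\lambda=0$. On layer $0$, let the reward be $(\phi+2be)/3$. By (16), the $q$-function equals $\gamma^jbt_1/3$ on layer $j\in\{1,2\}$, and
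$$J=(1-\gamma)\gamma^3\vartheta bt_1/3.$$
The $q$-function therefore depends only on $b$. Call it $q_b$, and let $\mathbb Q=\{q_+,q_-\}$.

When the true sign is $b$, (16) shows that $(\mathcal B-I)q_{-b}$ equals $4be/3$ on $Z_0$, equals $2\gamma bt_1u_1/3$ on $Y_1$, and vanishes elsewhere. Let $\mathbb G$ consist of zero and all these residuals. It has at most $2^{k_1+1}$ elements and splits into three sets of diameter at most $2t_1$.

For part 4, take $\vartheta=1$, $k_1=\lceil n^{\beta/(2+\beta)}\rceil$ and $t_1=k_1^{-1/\beta}/12$. Then $\mathbb G$ has exponent $\beta$, Lemma A.1 applies, and $|J|\asymp n^{-1/(2+\beta)}$.

For part 5, take $\vartheta=n^{-1/\beta_w}/18$, $k_1=4n$ and $t_1=1/12$. The weights of the family form a class with $e^{O(n)}$ elements and diameter at most $n^{-1/\beta_w}$, so this class has exponent $\beta_w$. Lemma A.1 applies, and $|J|\asymp n^{-1/\beta_w}$. ∎

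**Justification of Remark 1.** In the last proof, only the rewards on $Z_0$ have to be withheld from the data. Fix $C'\ge2$ and let $L=\lceil2\log n/\log C'\rceil$. Delay those rewards by $L$ deterministic steps through copies of $Z_0$, and multiply the reward on $Y_0$ by $\gamma^L$.

Give $Z_1$ and $Z_0$ constant data mass, and give the $l$-th copy mass proportional to $C'^{-l}$. The next-state density ratio is now $O_\gamma(C')$. The added observations carry no information unless they come from the last copy, which is sampled with probability $O(1/n)$. The lower bounds lose only the factor $\gamma^L\asymp n^{-2\log(1/\gamma)/\log C'}$.

**Proof of part 2.** Put
$$R=e^{\sqrt{\log n}},\qquad M=\Big\lfloor\frac{\sqrt{\log n}}{4+2\log(2/\gamma)}\Big\rfloor,\qquad\lambda=\frac1{\gamma R},\qquad\vartheta=1,$$
$$\tau_j=\frac{R^{M-j}}{M\sqrt n},\qquad k_j=\lceil4nR^{-2(M-j)}\rceil\ \ (j\ge1),\qquad t_j=(2\lambda)^{M+1-j}.$$
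Here $t_{M+1}=1$ serves only to define $\phi_v$ on layer $M$. We have $R^M\le n^{1/4}$ and $(2/\gamma)^M\le R^{1/2}$. It follows that $k_j\ge\sqrt n$ and $nt_j^2\le k_j/(4R)$ for $1\le j\le M$. Thus Lemma A.1 applies for large $n$.

Let the reward be the known function $r=\tau_0\phi/2$ on layer $0$. On layer $j\ge1$, define $h_{j,v}=\tau_j(\phi_v+e)$. Since $\gamma\tau_{j-1}t_j/2=\tau_jt_{j+1}$ and $\gamma\tau_{j-1}\lambda=\tau_j$, equations (16) give
$$Pr=b\,h_{1,v_1}\ \text{ on layer }1,\qquad Ph_{j-1,v}=\tau_jt_{j+1}+(2\iota-1)h_{j,v_j}\ \text{ on layer }j\ge2.\tag{17}$$
Put $\bar\epsilon=(2/\gamma)^M\tau_M$, which bounds every $\tau_jt_{j+1}$. Let $\mathbb Q$ consist of all $q$ such that:

- $q=r$ on layer $0$, and $q(\bot)=0$;
- on each layer $j\ge1$, $q=c_j\pm h_{j,v}$ for some $|c_j|\le j\bar\epsilon$, some sign and some nonzero $v$;
- $|q(o)|\le(M+1)\bar\epsilon$.

This class does not depend on the unknown parameters. It is complete for every member of the family, by (17), the fact that $2\iota-1=\pm1$, and the bound $|h_{M,v}|\le\bar\epsilon$ on $Y_M$.

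The functions $\pm h_{j,v}$ form a set with at most $2^{k_j+1}$ elements and diameter at most $4\tau_j$. Discretizing the constants gives
$$\log N(\tau)\lesssim\sum_{j=1}^Mk_j\mathbf 1\{\tau<8\tau_j\}+\frac{M^2\bar\epsilon}\tau.$$
Since $k_j\tau_j^2\lesssim M^{-2}$ and $M^2\bar\epsilon\to0$, the class has exponent $2$ and a bounded entropy integral.

The chain reaches an active state of $Y_0$ at time $M+1$ and receives reward $b\tau_0t_1/2$ there. Hence
$$|J|=(1-\gamma)\gamma^{M+1}\frac{\tau_0t_1}2=\frac{(1-\gamma)\gamma\,2^{M-1}}{M\sqrt n}\ge n^{-1/2}e^{c\sqrt{\log n}}$$
for some $c>0$ and all large $n$. ∎

### A.5 Proof of Section 7

**Proof of Theorem 7.1.** The procedure is defined for every policy, since $[0]_j$ is always feasible in Step 3.

For every $\pi$ and every $u\in\mathbb W_0^\pi$, the difference $\psi^\pi(u,q_\pi)-J(\pi)$ is a weighted average of conditionally centered noise, with $\|u\|_{2,0}^2\le4C$. This uses neither coverage nor completeness. Hoeffding's inequality and $q_\pi\in\mathbb Q$ give, with probability at least $1-\delta$,
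$$\underline J(\pi)-J(\pi)\lesssim\eta_0+\sqrt{C\log|\Pi|/n}\qquad\text{for all }\pi\in\Pi.\tag{18}$$

Now take $\pi^e=\pi^*$ and work on (E1)–(E4). Fix $u\in\mathbb W_0$, and consider the linear functionals $f\mapsto\mathbb E_0[u\xi_f]$ and $f\mapsto(\mathbb E_0-\mathbb E)[wf]$. Each is bounded by $\eta_l$ on $F_l$ for $1\le l<M$, and by $8\tau_M=\omega_M$ on $D_M$. Since $\eta_l+2\omega_{l+1}\le\omega_l$, Lemma 3.1 and downward induction bound both functionals by $\omega_1$ on $D_1$.

For any $q\in\mathbb Q$, put $p=[q]_0$ and $p'=[\mathcal Bq]_0$. Then $\mathcal Bq-q$ equals $p'-p$ plus two elements of $D_1$, and $\zeta_q=\zeta_p+\xi_{q-p}$. Let $u\in\mathbb W_0$ maximize $\mathbb E_0[u(p'-p)]$ over $U_0$. By (1),
$$\psi(u,q)-J(\pi^*)=\mathbb E_0[(u-w)(\mathcal Bq-q)]+(\mathbb E_0-\mathbb E)[w(\mathcal Bq-q)]+\mathbb E_0[u\zeta_q].$$
The three terms are at least $-2\omega_1$, $-2\eta_0-2\omega_1$ and $-\eta_0-\omega_1$, respectively. Taking the infimum over $q$ gives $\underline J(\pi^*)\ge J(\pi^*)-5\omega_1-3\eta_0$.

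Combining this with (18) and $\underline J(\hat\pi)\ge\underline J(\pi^*)$ proves the first claim. The second follows from (13) with $\tau=\theta$. ∎
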